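\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}: }
\newcommand{\pf}{\par\smallskip\noindent{\it Proof}: }
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}
\title{On the ratios of Gaussian sample eigenvalues and the number of eigenvalues that can be overestimated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study real Gaussian sample covariance matrices of dimension $p$ with $n\geq p$ degrees of freedom and an arbitrary population spectrum. We prove that the vector of ratios of consecutive sample eigenvalues increases stochastically with each ratio of consecutive population eigenvalues. We deduce that, with bias measured on the logarithmic scale, the least possible number of sample eigenvalues that are not biased upward is of order $\lceil p^{4/3}n^{-1/3}\rceil$. For fixed $p/n<1$, the same order describes the least possible number of underestimated eigenvalues, with probability tending to one. We also construct populations with a prescribed bias, subject to a partial sum condition and a one-sided slope condition, and find the exact size of the classical tests for the equality of a group of eigenvalues.
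\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and $2\leq p\leq n$. Put $q=p/n$ and
\[
S=\frac1n\sum_{i=1}^nX_iX_i^\top .
\]
If the mean is unknown, the unbiased estimator built from $n+1$ observations has the same distribution. Write $l_1\geq\dots\geq l_p$ and $\lambda_1\geq\dots\geq\lambda_p$ for the eigenvalues of $S$ and $\Sigma$. The usual rule of thumb says that the large $l_i$ are too large and the small $l_i$ are too small. Hayou \cite{hayou} used Muirhead's inequalities \cite{muir74} to prove this for $l_1$ and $l_p$, when $q<1$ is fixed and the corresponding population eigenvalue has many close neighbours. His aim was to avoid any assumption of a limiting spectrum. We keep this aim and ask the question for all the eigenvalues at once. How many of them can be overestimated, and which biases can occur?

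Earlier work is of three kinds. For fixed $p$ and distinct population eigenvalues, Lawley \cite{lawley} expanded $\E l_i$ in powers of $1/n$. For arbitrary $p$ and $\Sigma$, there are inequalities for partial sums and for the overall dispersion (Cacoullos and Olkin \cite{co}, Ledoit and Wolf \cite{lw04}), and bounds on the size of each relative error (Gittens and Tropp \cite{gt}). Finally, random matrix theory describes $l_1$ at a regular edge \cite{ek07,ls}, and approximates the other sample eigenvalues of a given population through the Marchenko--Pastur equation \cite{ek08,lw15}. These results do not say which patterns of errors are possible as $\Sigma$ varies.

Our starting point is an exact comparison (Theorem I). If every ratio $\lambda_i/\lambda_{i+1}$ is increased or left unchanged, then the whole vector $(l_1/l_2,\dots,l_{p-1}/l_p)$ increases stochastically. The closest earlier result that we know is due to Carter and Srivastava \cite{cs}, who proved such monotonicity for one function of this vector, the likelihood ratio statistic for sphericity. Our proof combines two ideas from elsewhere. One is the eigenvector flow of matrix Brownian motion (Bru \cite{bru}, Bourgade and Yau \cite{by}). The other is the monotonicity of gaps between repelling particles, used by Aggarwal and Huang \cite{ah} for non-intersecting Brownian bridges.

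We apply this comparison to the logarithmic bias
\[
b_i=\E\log(l_i/\lambda_i).
\]
Theorems II and III show that, for all $2\leq p\leq n$,
\begin{equation}\label{count}
\Big\lceil \tfrac1{20}\,p\,q^{1/3}\Big\rceil\ \leq\ \min_\Sigma\ \#\{i: b_i\leq0\}\ \leq\ \Big\lceil 4\,p\,q^{1/3}\Big\rceil .
\end{equation}
For fixed $q<1$, the corresponding statements about the events $\{l_i>\lambda_i\}$ hold with probability tending to one. So for small $q$ there is a population for which almost all the eigenvalues are overestimated, and the exceptional proportion $q^{1/3}$ has the best possible order. The constants are not optimized, and the upper bound is informative only for $q<1/64$. Theorem IV shows that a classical partial sum condition is the only constraint on the vector $b$, as long as $b_i-b_{i+1}\leq1/(2\sqrt{np})$ for all $i$.

We take $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ without loss of generality, and set $x_i=\log\lambda_i$ and $y_i(x)=\E\log l_i$, so that $b(x)=y(x)-x$. For $v\in\mathbb R^p$ we write $Dv=(v_i-v_{i+1})_{i<p}$, and we call $v$ \emph{ordered} if $Dv\geq0$. Inequalities between vectors are coordinatewise. Section 2 collects the tools and Section 3 proves the comparison. Sections 4 to 6 treat the bias, Section 7 interprets the results for fixed $q$, and Section 8 applies them to tied eigenvalues.

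\section{Wishart matrices and the distribution of the eigenvectors}

\head{Definition} The Wishart distribution $W_p(n,\Sigma)$ is the law of $\Sigma^{1/2}ZZ^\top\Sigma^{1/2}$, where $Z$ is a $p\times n$ matrix of independent standard normal variables.

\medskip
We realize $S$ as $\Sigma^{1/2}W\Sigma^{1/2}$ with $W=ZZ^\top/n$. By the min--max principle,
\begin{equation}\label{crude}
|\log(l_i/\lambda_i)|\leq\|\log W\|\leq|\log\det W|+p\log_+\|W\|,
\end{equation}
so these variables have all moments. Since $S$ has the spectrum of $W^{1/2}\Sigma W^{1/2}$, each $\log l_i$ is nondecreasing in $x$ and increases by $a$ when $a$ is added to all the coordinates of $x$. It is therefore 1-Lipschitz in $x$ for the maximum norm. The map $y$ inherits these three properties.

We use two classical facts \cite[Section 3.2]{muir82}. First, the determinant of a $W_k(n,I)$ matrix is a product of independent $\chi^2_n,\dots,\chi^2_{n-k+1}$ variables. Second, if $S$ is split after its $k$th row and column, and
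\[
S'=S_{11},\qquad S''=S_{22}-S_{21}S_{11}^{-1}S_{12},
\]
then $nS'\sim W_k(n,\diag(\lambda_1,\dots,\lambda_k))$ and $nS''\sim W_{p-k}(n-k,\diag(\lambda_{k+1},\dots,\lambda_p))$. We also use the following bounds on the singular values of $Z$ \cite[Theorem II.13]{ds}:
\begin{equation}\label{gordon}
\E s_{\max}(Z)\leq\sqrt n+\sqrt p,\qquad \Prob\big(s_{\min}(Z)<\sqrt n-\sqrt p-r\big)\leq e^{-r^2/2}\quad(r>0).
\end{equation}

\subsection{Conditional distribution of the eigenvectors}

For $a,\eta\in\mathbb R^p$, let $\mu_{a,\eta}$ be the probability measure on the orthogonal group whose density with respect to the Haar measure is proportional to
\[
\exp\tr\big(\diag(a)\,U\diag(\eta)\,U^\top\big).
\]
Write $S=U\diag(l)U^\top$, giving independent random signs to the columns $u_1,\dots,u_p$ of $U$. The Wishart density depends on $U$ only through $\exp(-\frac n2\tr\Sigma^{-1}S)$. Hence
\begin{equation}\label{cond}
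\text{given $l$, the law of $U$ is $\mu_{a,l}$ with }a_i=-\frac n{2\lambda_i}.
\end{equation}
Note that this vector $a$ is ordered.

\head{Lemma 1} Let $x$ and $x+f$ be ordered, let $F=\diag(f)$, and let $\Phi:\mathbb R^p\to\mathbb R$ be $C^1$ with a bounded gradient. Then
\[
\E_{x+f}\Phi(\log l)-\E_x\Phi(\log l)=\int_0^1\E_{x+sf}\Big[\sum_{i=1}^p\partial_i\Phi(\log l)\,u_i^\top Fu_i\Big]ds .
\]

\pf Use the same $W$ for all $s$, so that $dS/ds=(FS+SF)/2$. Where the spectrum is simple, $dl_i/ds=l_i\,u_i^\top Fu_i$. By Fubini's theorem the spectrum is almost surely simple for almost every $s$. Since $s\mapsto\log l$ is Lipschitz, we can integrate the derivative of $\Phi(\log l)$ and take expectations. \done

\subsection{Separated eigenvalues}

Define
\[
\gamma_i=\E\log(\chi^2_{n-i+1}/n),\qquad \bar\gamma=\frac1p\sum_{i=1}^p\gamma_i .
\]

\head{Lemma 2} Let $1\leq k<p$, and let $l'$ and $l''$ be the ordered spectra of $S'$ and $S''$. The numbers $\log(l_i/l'_i)$, $i\leq k$, and $\log(l''_i/l_{k+i})$, $i\leq p-k$, are nonnegative. The two families have the same sum, which lies almost surely in $(0,\varepsilon_k]$, where
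\[
\varepsilon_k=\log\Big(1+\frac{\lambda_{k+1}}{\lambda_k}\,\frac{e_k(W)}{\det W_{11}}\Big)
\]
and $e_k$ denotes the sum of the principal minors of order $k$. Consequently,
\begin{equation}\label{sums}
0<\sum_{i\leq k}(b_i-\gamma_i)\leq\E\varepsilon_k\quad(k<p),\qquad \sum_{i\leq p}(b_i-\gamma_i)=0 .
\end{equation}
For fixed $n$ and $p$, $\E\varepsilon_k\to0$ as $\lambda_k/\lambda_{k+1}\to\infty$, uniformly in the other ratios.

\pf Nonnegativity is Cauchy interlacing, applied to the block $S'$ of $S$ and to the block $(S'')^{-1}$ of $S^{-1}$. The sums agree because $\det S=\det S'\det S''$. They are positive because $S_{21}$ almost surely does not annihilate the top eigenvector of $S'$, so that $l_1>l'_1$. The upper bound follows from
\[
l_1\cdots l_k\leq e_k(S)\leq\lambda_1\cdots\lambda_k\Big(\det W_{11}+\frac{\lambda_{k+1}}{\lambda_k}e_k(W)\Big).
\]
Taking expectations gives (\ref{sums}), and dominated convergence gives the last assertion. \done

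In particular, $b\to\gamma$ when all the population ratios tend to infinity.

\head{Lemma 3} The sequence $\gamma_i$ is negative and decreasing, and $-3q\leq\bar\gamma\leq-q/2$. If $q\leq1/4$, then $\bar\gamma\geq-q$. If $q\leq1/2$, then $\gamma_i-\gamma_{i+1}\leq4/n$.

\pf We have $\gamma_i=\psi((n-i+1)/2)+\log(2/n)$, where the digamma function $\psi$ is increasing. The standard bounds $\log s-1/s<\psi(s)<\log s-1/(2s)$ give $\gamma_i\leq-i/n$, and also
\[
-\bar\gamma\leq\frac1q\int_0^q-\log(1-s)\,ds+\frac2{n-p+1}\leq q+2q .
\]
For $q\leq1/4$, the bound $\psi(s)>\log(s-1/2)$ gives $\gamma_i\geq\log(1-i/n)\geq-4i/(3n)$. Hence $\bar\gamma\geq-2(p+1)/(3n)\geq-q$. Finally, $\psi(s+1)-\psi(s)=1/s$ gives $\gamma_i-\gamma_{i+1}\leq2/(n-i)$. \done

\subsection{Concentration around the bias}

\head{Lemma 4} If $q\leq q_0<1$, there are $C,c>0$, depending only on $q_0$, such that for every $\Sigma$ and every $0<r\leq1$,
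\[
\Prob\Big(\max_i|\log(l_i/\lambda_i)-b_i|\geq r\Big)\leq Cp\,e^{-cnr^2}.
\]

\pf Fix $i$. Let $\xi=\log(l_i/\lambda_i)$, $\epsilon=(1-\sqrt{q_0})/2$ and $G=\{s_{\min}(Z)\geq\epsilon\sqrt n\}$. By (\ref{gordon}), $\Prob(G^c)\leq e^{-\epsilon^2n/2}$. For $Z,\tilde Z\in G$ and any vector $v$,
\[
|Z^\top v|\leq\Big(1+\frac{\|Z-\tilde Z\|}{\epsilon\sqrt n}\Big)|\tilde Z^\top v| .
\]
By the min--max principle, $\xi$ is $2/(\epsilon\sqrt n)$-Lipschitz on $G$ for the Frobenius norm. Extend it to a function $\zeta$ of all matrices with the same Lipschitz constant. Then
\[
(b_i-\E\zeta)\,\Prob(G)=\E[(\zeta-\E\zeta)1_G]+\E[(\xi-b_i)1_{G^c}].
\]
By (\ref{crude}), $\E\xi^2\leq Cp^2$. Gaussian concentration and the Cauchy--Schwarz inequality therefore give $|b_i-\E\zeta|\leq C/\sqrt n$. We conclude with Gaussian concentration for $\zeta$ and a union bound over $i$. \done

\section{Comparing the ratios of the eigenvalues}

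We first show that, on average, the eigenvectors under $\mu_{a,\eta}$ respect the order of the coordinates.

\head{Lemma 5} Let $a$, $\eta$ and $f$ be ordered, let $F=\diag(f)$, and let $U\sim\mu_{a,\eta}$. Then the vector $(\E\,u_i^\top Fu_i)_{i\leq p}$ is ordered.

\pf The expectations are continuous in $(a,\eta)$. So we may assume that the $a_i$ are distinct, and it is enough to treat almost every $\eta$.

Let $Y(s)=\diag(a)+B(s)$, where $B$ is a symmetric matrix Brownian motion whose entries have variance $s$ on the diagonal and $s/2$ off it. We use the following description of the ordered eigenvalues $\eta_i(s)$ and the eigenvectors $u_i(s)$ of $Y(s)$; see \cite[Section 4.3.1]{agz} and \cite[Theorem 2.3]{by}, up to a scaling of time. Almost surely the eigenvalues never collide, and the pair has the law of the unique strong solution of
\[
d\eta_i=d\tilde B_{ii}+\frac12\sum_{j\neq i}\frac{ds}{\eta_i-\eta_j},\qquad
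du_i=\sum_{j\neq i}\frac{d\tilde B_{ij}}{\eta_i-\eta_j}\,u_j-\frac14\sum_{j\neq i}\frac{ds}{(\eta_i-\eta_j)^2}\,u_i ,
\]
where $\tilde B$ is a copy of $B$. The eigenvalue path is a function of the diagonal of $\tilde B$, so it is independent of the entries that drive the eigenvectors.

Condition on the eigenvalue path on $[0,1]$. The coefficients $c_{ij}=\frac12(\eta_i-\eta_j)^{-2}$ are then bounded and continuous. By It\^o's formula, the conditional means $h_i(s)$ of $u_i(s)^\top Fu_i(s)$ satisfy
\[
h_i'=\sum_{j\neq i}c_{ij}(h_j-h_i),\qquad h(0)=f .
\]
This is the one-particle eigenvector moment flow of \cite{by}. Write each $h_j-h_i$ as a telescoping sum. We obtain a linear system $(Dh)'=M(s)\,Dh$ whose off-diagonal entries are
\[
M_{ir}=\sum_{j\leq r}(c_{ij}-c_{i+1,j})\quad(r<i),\qquad
M_{ir}=\sum_{j>r}(c_{i+1,j}-c_{ij})\quad(r>i).
\]
If $j<i$, then $\eta_j$ is closer to $\eta_i$ than to $\eta_{i+1}$. If $j>i+1$, the opposite holds. So all these entries are nonnegative. For a large constant $K$, the vector $e^{Ks}Dh$ solves a linear system with nonnegative coefficients and starts from $Df\geq0$. Hence $Dh(1)\geq0$. This inequality survives averaging over the paths with a given endpoint $\eta(1)=\eta$.

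Finally, the density of $Y(1)$ is proportional to $\exp(-\frac12\tr Y^2+\tr(\diag(a)Y))$. Thus $\eta(1)$ has a positive density on the strictly ordered vectors. Given $\eta(1)=\eta$, the eigenvectors have law $\mu_{a,\eta}$, up to signs. \done

For $f=a$, the conclusion is the ordering property behind the work of Sheena and Takemura \cite{sht} on order-preserving covariance estimators. We need it for arbitrary ordered $f$.

For random vectors, $R\st R'$ means that $\E\Psi(R)\leq\E\Psi(R')$ for every bounded, Borel, coordinatewise nondecreasing $\Psi$. It suffices to check this for indicators of closed increasing sets, and the relation is preserved by weak limits \cite{kko}. We call $(l_1/l_2,\dots,l_{p-1}/l_p)$ the \emph{ratio vector} of $S$.

\head{Theorem I (main result)} Let $R$ and $\tilde R$ be the ratio vectors of $W_p(n,\Sigma)$ and $W_p(n,\tilde\Sigma)$ matrices, with $2\leq p\leq n$. If
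\[
\frac{\lambda_i}{\lambda_{i+1}}\leq\frac{\tilde\lambda_i}{\tilde\lambda_{i+1}}\qquad\text{for all }i<p,
\]
then $R\st\tilde R$. In particular, for ordered $x$ and $\tilde x$,
\begin{equation}\label{gapmono}
Dx\leq D\tilde x\quad\Longrightarrow\quad Dy(x)\leq Dy(\tilde x).
\end{equation}

\pf The hypothesis says that $f=\tilde x-x$ is ordered. Let $\Psi:\mathbb R^{p-1}\to\mathbb R$ be nondecreasing and $C^1$ with a bounded gradient. Apply Lemma 1 to $\Phi(v)=\Psi(Dv)$ and condition on $l$. With $h_i=\E_{x+sf}[u_i^\top Fu_i\mid l]$, we get
\[
\E\Psi(\log\tilde R)-\E\Psi(\log R)=\int_0^1\E_{x+sf}\Big[\sum_{i<p}\partial_i\Psi(D\log l)\,(h_i-h_{i+1})\Big]ds .
\]
By (\ref{cond}) and Lemma 5, every term is nonnegative. Taking $\Psi$ to be a coordinate gives (\ref{gapmono}).

By mollification, the inequality extends to bounded Lipschitz nondecreasing $\Psi$. The indicator of a nonempty closed increasing set $A$ is the limit of the functions $(1-K\operatorname{dist}(\cdot,A))_+$ as $K\to\infty$, and these are of this type. \done

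It follows that the rest of the spectrum can only compress a block of sample eigenvalues.

\head{Corollary 1} Let $1\leq j<k\leq p$ and $m=k-j+1$. Let $R^{\circ}$ be the ratio vector of a $W_m(n-j+1,\diag(\lambda_j,\dots,\lambda_k))$ matrix. Then
\[
(l_j/l_{j+1},\dots,l_{k-1}/l_k)\st R^{\circ}.
\]
The left side converges in law to $R^\circ$ when $\lambda_1,\dots,\lambda_{j-1}$ are multiplied by $K$, $\lambda_{k+1},\dots,\lambda_p$ are divided by $K$, and $K\to\infty$.

\pf By Theorem I, the left side increases stochastically with $K$. Apply Lemma 2 to $S$ at the index $j-1$, and then to $S''$ at the index $m$. The first step is omitted if $j=1$, and the second if $k=p$. It follows that $(l_j,\dots,l_k)$ converges almost surely to the spectrum of the leading $m\times m$ block of $S''$. This block does not depend on $K$, and $n$ times it has the stated Wishart law. \done

\section{Overestimating most of the eigenvalues}

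In this section and the next, we allow overestimation by a factor $e^t$ with $t\geq0$, and we put
\[
\rho=\Big(\frac{(q+t)^2}{q}\Big)^{1/3}.
\]
For $t=0$ this is $q^{1/3}$. We need a lower bound on the spread of the sample eigenvalues when the population eigenvalues are equal.

\head{Lemma 6} Let $2\leq m\leq N$. Let $w_1>\dots>w_m$ be the expected logarithms of the eigenvalues of a fixed positive multiple of a $W_m(N,I)$ matrix, and let $\bar w$ be their average. For $1\leq k<m$,
\begin{equation}\label{flux}
\sum_{i\leq k<j}\frac1{w_i-w_j}\leq\frac m4\sqrt{N(m+1)} .
\end{equation}
Moreover,
\begin{equation}\label{spread}
\sum_{i=1}^m(\bar w-w_i)_+\geq\frac{m^{3/2}}{6\sqrt N}.
\end{equation}

\pf The statements do not depend on the multiple, so let $NV\sim W_m(N,I)$. By the joint density of the eigenvalues \cite[Section 3.2]{muir82}, the ordered logarithms $v_i$ of the eigenvalues of $V$ have a density proportional to
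\[
\prod_{i<j}\sinh\frac{v_i-v_j}2\ \prod_i\exp\Big(\frac N2(v_i-e^{v_i})\Big).
\]
This density vanishes on the boundary of its domain, so its derivative along $\partial_1+\dots+\partial_k$ has integral zero. That is,
\[
\E\sum_{i\leq k<j}\frac12\coth\frac{v_i-v_j}2=\frac N2\,\E\sum_{i\leq k}(e^{v_i}-1).
\]
We have $\E\tr(V-I)=0$ and $\E\tr(V-I)^2=m(m+1)/N$. Hence the right side is at most
\[
\frac N4\,\E\sum_{i\leq m}|e^{v_i}-1|\leq\frac m4\sqrt{N(m+1)} .
\]
The inequality $\frac12\coth(s/2)\geq1/s$ and Jensen's inequality give (\ref{flux}).

By the Cauchy--Schwarz inequality and (\ref{flux}),
\[
\sum_i(\bar w-w_i)_+\geq\sum_{j>k}(\bar w-w_j)=\frac1m\sum_{i\leq k<j}(w_i-w_j)\geq\frac{4k^2(m-k)^2}{m^2\sqrt{N(m+1)}} .
\]
Take $k=\lfloor m/2\rfloor$. For $m=2$ this gives $1/\sqrt{3N}$, which is enough. For $m\geq3$, use $k(m-k)\geq2m^2/9$, $m+1\leq4m/3$ and $8\sqrt3/81>1/6$. \done

The population in the next theorem is built by an iteration modelled on Lindley's queueing recursion \cite{lindley}. Its optimality is an instance of the Collatz--Wielandt principle \cite{ln}.

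\head{Theorem II} Let $t\geq0$ and $d=\lceil4\rho p\rceil$, and assume that $d<p$. There is a positive definite $\Sigma^*$ for which
\[
b_1=\dots=b_{p-d}\geq t+q/3,
\]
and no covariance matrix has a larger value of $\min_{i\leq p-d}b_i$. Under $\Sigma^*$, for absolute constants $C,c>0$,
\[
\Prob\big(l_i>e^t\lambda_i\text{ for all }i\leq p-d\big)\geq1-Cp\,e^{-cp^2/n}.
\]

\pf The assumption forces $q<1/64$. Put $j=p-d$ and $m=d+1$. Define ordered vectors by
\[
x^0=0,\qquad x^{\nu+1}_i=\max\{y_i(x^\nu),\,y_j(x^\nu)\}.
\]
The last $m$ coordinates of each $x^\nu$ are equal, and $(Dx^{\nu+1})_i=(Dy(x^\nu))_i$ for $i<j$. Since $Dx^1\geq0=Dx^0$, (\ref{gapmono}) shows by induction that $Dx^\nu$ is nondecreasing in $\nu$. For $i<j$,
\begin{equation}\label{incr}
(Db(x^\nu))_i=(Dx^{\nu+1})_i-(Dx^\nu)_i\geq0 .
\end{equation}
For $i\geq j$ we have $(Db(x^\nu))_i=(Dy(x^\nu))_i\geq0$. So $b(x^\nu)$ is ordered. It is bounded by (\ref{crude}). Let $b^*$ be a subsequential limit, and set $\theta=b^*_j$.

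Let $k<j$ be the largest index such that $(Dx^\nu)_k\to\infty$, with $k=0$ if there is none. By (\ref{incr}), $b_i^*=\theta$ for $k<i\leq j$. By Lemma 2, $\sum_{i>k}b^*_i=\sum_{i>k}\gamma_i$. Therefore
\begin{equation}\label{balance}
(p-k)\,\theta=\sum_{i>k}\gamma_i+\sum_{i\geq j}(\theta-b_i^*).
\end{equation}

Let $w_1,\dots,w_m$ be as in Lemma 6, for $1/n$ times a $W_m(n-j+1,I)$ matrix. Their average $\bar w$ is the average of $\gamma_j,\dots,\gamma_p$. The last sum in (\ref{balance}) is nonnegative and $\gamma$ is decreasing, so $\theta\geq\bar w$. The interlacing in Lemma 2, at the index $j-1$, gives $b^*_{j-1+i}\leq w_i$. (If $j=1$, this is an equality.) Hence $\theta-b^*_{j-1+i}\geq(\bar w-w_i)_+$. By (\ref{spread}), (\ref{balance}) and Lemma 3,
\[
(p-k)\,\theta\geq p\bar\gamma+\frac{(4\rho p)^{3/2}}{6\sqrt n}\geq-pq+\frac43\,p\,(q+t).
\]
It follows that $\theta\geq t+q/3$.

If $k\geq1$, Lemma 2 would give $\sum_{i\leq k}b_i^*=\sum_{i\leq k}\gamma_i<0$. This is impossible, because $b^*_i\geq\theta>0$ for $i\leq k$. So $k=0$, and $x^\nu$ converges up to additive constants to an ordered vector $x^*$. By continuity $b(x^*)=b^*$. We take $\Sigma^*=\diag(e^{x^*})$.

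Now let $x$ be any ordered vector. Since $x^*_j=\dots=x^*_p$, the maximum $a$ of $x_i-x^*_i$ is attained at some $i\leq j$. For this $i$, the monotonicity of $y$ gives $y_i(x)\leq y_i(x^*)+a$, that is, $b_i(x)\leq\theta$. This proves optimality. The probability bound is Lemma 4 with $r=q/3$. \done

By Jensen's inequality, $\Sigma^*$ also satisfies $\E l_i>e^t\lambda_i$ for all $i\leq p-d$.

\section{Underestimating a part of every spectrum}

We now show that the order of $d$ in Theorem II cannot be improved, even if the exceptional indices are scattered. The reason is that the bias cannot fall quickly from one index to the next.

\head{Lemma 7} For every $\Sigma$ and all $1\leq j<k\leq p$,
\[
\sum_{i=j}^k(b_j-b_i)\leq\frac{5\,(k-j+1)^{3/2}}{\sqrt{n-j+1}} .
\]

\pf Put $m=k-j+1$ and $N=n-j+1$, so that $m\leq N$. Let $b^\circ$ be the bias vector for $N$ observations from the population $\diag(\lambda_j,\dots,\lambda_k)$. The quantity $\sum_{i=j}^k\log(l_j/l_i)$ is nondecreasing in the ratios within the block. By Corollary 1, the left side is therefore at most $mb^\circ_1-\sum_ib^\circ_i$. By (\ref{gordon}) and Jensen's inequality, $b_1^\circ\leq2\log(1+\sqrt{m/N})\leq2\sqrt{m/N}$. By (\ref{sums}) and Lemma 3, $-\sum_ib_i^\circ\leq3m^2/N\leq3m\sqrt{m/N}$. \done

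\head{Theorem III} Let $2\leq p\leq n$ and $t\geq0$. For every positive definite $\Sigma$, the set $J=\{i:b_i\leq t-q/8\}$ satisfies
\[
|J|\geq\frac{p}{20}\,\min(1,\rho).
\]
If $q\leq q_0<1$, then for constants $C,c>0$ depending only on $q_0$,
\[
\Prob\big(l_i<e^t\lambda_i\text{ for all }i\in J\big)\geq1-Cp\,e^{-cp^2/n}.
\]

\pf The second assertion is Lemma 4 with $r=q/8$. For the first, put $\tau=t-q/8$. The set $J$ is not empty, because the $b_i$ have average $\bar\gamma\leq-q/2$. We may assume that $|J|<p$.

Suppose first that $q\leq1/2$. Let $k\geq0$ be the largest integer such that $\{1,\dots,k\}\subset J$. By (\ref{sums}) and Lemma 3, the average of $b_{k+1},\dots,b_p$ is at most $-q/2$. Thus
\[
\sum_{i>k}(\tau-b_i)\geq\tfrac38\,(p-k)(q+t).
\]
Split $J\cap\{k+1,\dots,p\}$ into maximal intervals. Each has the form $\{j+1,\dots,j+r\}$ with $b_j>\tau$. Since $r+1\leq2r$ and $n-j+1\geq n/2$, Lemma 7 gives
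\[
\sum_{i=j+1}^{j+r}(\tau-b_i)\leq\sum_{i=j}^{j+r}(b_j-b_i)\leq\frac{20\,r^{3/2}}{\sqrt n}.
\]
The indices outside $J$ contribute negative terms, and $r\mapsto r^{3/2}$ is superadditive. Therefore
\[
(|J|-k)^{3/2}\geq\tfrac3{160}(p-k)(q+t)\sqrt n=\tfrac3{160}(p-k)\,\rho^{3/2}\sqrt p\geq\Big(\frac{\rho\,(p-k)}{20}\Big)^{3/2}.
\]
So $|J|\geq k+\rho(p-k)/20$, which is enough.

Suppose now that $q>1/2$. If $p\leq20$, it suffices that $J$ is not empty. Otherwise, let $i$ be one of the last $\lceil p/20\rceil$ indices, so that $p-i+1\leq p/10$. Lemma 2 at the index $i-1$, (\ref{gordon}) and Jensen's inequality give
\[
b_i\leq2\log\frac{\sqrt{n-i+1}+\sqrt{p-i+1}}{\sqrt n}\leq2\log g(q),\qquad g(q)=\sqrt{1-0.9\,q}+\sqrt{0.1\,q}.
\]
The function $g$ is concave, with $g(1/2)<31/32$ and $g'(1/2)<-1/16$. Hence $g(q)\leq1-q/16$ on $[1/2,1]$, and $b_i\leq-q/8$. \done

Theorems II and III with $t=0$ prove (\ref{count}). When $d\geq p$, the upper bound there is trivial.

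\section{Prescribing the bias}

We call $\beta\in\mathbb R^p$ \emph{admissible} if
\[
\sum_{i\leq k}\beta_i>\sum_{i\leq k}\gamma_i\quad(k<p),\qquad\sum_{i\leq p}\beta_i=\sum_{i\leq p}\gamma_i .
\]
By (\ref{sums}), every bias vector is admissible. This is the logarithmic form of the classical partial sum inequalities. To prove a converse we need one more estimate.

\head{Lemma 8} For every $\Sigma$ and every $i<p$, we have $\E\log(l_i/l_{i+1})\geq1/(2\sqrt{np})$.

\pf By Theorem I we may take $\Sigma=I$. Denote the expectation by $\delta$.

We first check that it does not increase when $n$ is replaced by $N>n$. Write a $p\times N$ standard Gaussian matrix in polar form $T^{1/2}H$, where $T\sim W_p(N,I)$ is independent of $H$. Let $H_1$ consist of the first $n$ columns of $H$, and put $Q=H_1H_1^\top$. Then $T^{1/2}QT^{1/2}\sim W_p(n,I)$. This matrix has the spectrum of $Q^{1/2}TQ^{1/2}$, whose law given $Q$ is $W_p(N,Q)$. Theorem I, applied conditionally on $Q$, proves the claim.

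Now let $w$ be as in Lemma 6 for $W_{2p}(2n,I)$. For $0\leq a\leq p$, apply Corollary 1 to the block $\{a+1,\dots,a+p\}$. Since $2n-a\geq n$, the claim gives $w_{a+i}-w_{a+i+1}\leq\delta$. So consecutive terms among $w_i,\dots,w_{i+p+1}$ differ by at most $\delta$.

Put $h=\lfloor p/2\rfloor+1$ and $k=i+h-1$. In (\ref{flux}), keep only the $h$ nearest indices on each side of the cut. The resulting $h^2$ differences have average at most $h\delta$, so the sum of their reciprocals is at least $h/\delta$. Since $2h\geq p+1$, we obtain
\[
\delta\geq\frac{p+1}{p\sqrt{2n(2p+1)}}\geq\frac1{2\sqrt{np}} .
\]
\done

\head{Theorem IV} Let $2\leq p\leq n$.

(a) The bias vector determines the population spectrum up to a common factor.

(b) Every admissible $\beta$ with $D\beta\leq Db(0)$ is the bias vector of a positive definite $\Sigma$. Here $b(0)$ is the bias vector of the identity. In particular, this holds for every admissible $\beta$ such that
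\[
\beta_i-\beta_{i+1}\leq\frac1{2\sqrt{np}}\qquad\text{for all }i<p .
\]

(c) For $q\leq1/2$, the last statement becomes false if the bound is replaced by $21/\sqrt{np}$.

\pf (a) Suppose that $b(x+f)=b(x)$. By Lemma 1, $f=y(x+f)-y(x)=Pf$, where
\[
P_{ij}=\int_0^1\E_{x+sf}[U_{ji}^2]\,ds .
\]
The rows of $P$ sum to one, and its entries are positive by (\ref{cond}). Looking at a largest coordinate of $f$ shows that $f$ is constant.

(b) Define $x^0=0$ and $x^{\nu+1}=y(x^\nu)-\beta$. The hypothesis says that $Dx^1\geq0=Dx^0$. By (\ref{gapmono}) and induction, every $x^\nu$ is ordered and $Dx^{\nu+1}\geq Dx^\nu$. Thus the vector
\[
x^{\nu+1}-x^\nu=b(x^\nu)-\beta
\]
is ordered. Its coordinates sum to zero, so its partial sums are nonnegative. For every $k<p$ and every $\nu$, this gives
\[
\sum_{i\leq k}\big(b_i(x^\nu)-\gamma_i\big)\geq\sum_{i\leq k}(\beta_i-\gamma_i)>0 .
\]
By Lemma 2, the nondecreasing sequence $(Dx^\nu)_k$ cannot tend to infinity. Since the coordinates of $x^\nu$ sum to zero, $x^\nu$ converges to some $x$, and $b(x)=\beta$ by continuity. The explicit condition is sufficient by Lemma 8.

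(c) Let $\beta$ be the arithmetic progression with average $\bar\gamma$ and $\beta_i-\beta_{i+1}=21/\sqrt{np}$. By Lemma 3, $\beta-\gamma$ is strictly decreasing, so $\beta$ is admissible. But $\sum_i(\beta_1-\beta_i)\geq\frac{21}4p^{3/2}/\sqrt n$, which Lemma 7 forbids for a bias vector. \done

The iteration in (b) gives each rank its own drift. Admissibility plays the role of the stability condition for Brownian particles with rank-dependent drifts \cite{pp}.

\section{Interpretation of the results}

By (\ref{count}), some population has $p-1$ of its $p$ sample eigenvalues biased upward on the logarithmic scale if $n\geq64p^4$. No such population exists if $n<p^4/8000$. In the opposite direction there is no obstruction. By Lemmas 2 and 3, all the $b_i$ are negative as soon as all the population ratios are large enough.

Now fix $q<1$ and let $p\to\infty$, as in \cite{hayou}. For every sequence of populations, at least $q^{1/3}p/20$ eigenvalues are underestimated with probability tending to one. If $q<1/64$, there are populations for which the largest $p-\lceil4q^{1/3}p\rceil$ eigenvalues are all overestimated with probability tending to one. Theorem IV produces many other patterns.

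\head{Proposition 1} Let $\varphi$ be an $L$-Lipschitz function on $[0,1]$ with $\int_0^s\varphi>0$ for $0<s<1$ and $\int_0^1\varphi=0$. Fix $q=p/n\leq(8+2L)^{-2}$. There is a sequence of populations such that, in probability as $p\to\infty$,
\[
\max_{i\leq p}\Big|\log\frac{l_i}{\lambda_i}-\log\Big(1-\frac{qi}p\Big)-q\,\varphi\Big(\frac ip\Big)\Big|\longrightarrow0 .
\]

\pf The vector $\beta_i=\gamma_i+qp\int_{(i-1)/p}^{i/p}\varphi$ is admissible. By Lemma 3,
\[
\beta_i-\beta_{i+1}\leq\frac{4+L}n\leq\frac1{2\sqrt{np}} .
\]
So $\beta$ is a bias vector, by Theorem IV. We conclude with Lemma 4 and the uniform estimate $\gamma_i=\log(1-i/n)+O(1/n)$. \done

For example, take $\varphi(s)=s/2$ on $[0,0.5]$ and $\varphi(s)=2$ on $[0.51,0.99]$. Extend it continuously and linearly on the two remaining intervals so that its integral vanishes. For small enough fixed $q$, with probability tending to one, every eigenvalue of rank between $0.01p$ and $0.5p$ is underestimated and every eigenvalue of rank between $0.51p$ and $0.99p$ is overestimated. This reverses the rule of thumb on 97\% of the spectrum.

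\section{A special case: tied population eigenvalues}

Consider the hypothesis $H:\lambda_j=\dots=\lambda_k$, with $m=k-j+1\geq2$. Its classical tests \cite{bartlett,lawley,anderson} are calibrated asymptotically, because the null distribution depends on the other eigenvalues. Theorem I identifies the least favourable configuration for every sample size $n\geq p$.

\head{Proposition 2} Let $T$ be a continuous nondecreasing function of $(l_j/l_{j+1},\dots,l_{k-1}/l_k)$. Let $T^\circ$ be the same function of the ratio vector of a $W_m(n-j+1,I)$ matrix. For every $z$, the probability $\Prob_\Sigma(T>z)$ is nondecreasing in each of the $p-1$ population ratios, and
\[
\sup_{\Sigma\in H}\Prob_\Sigma(T>z)=\Prob(T^\circ>z).
\]

\pf Monotonicity is Theorem I, and the upper bound is Corollary 1. Since $\{T>z\}$ is open, the convergence in Corollary 1 gives the matching lower bound. \done

This covers the ratio of the arithmetic and geometric means of $l_j,\dots,l_k$, which is the likelihood ratio statistic. It also covers $\sum l_i^2/(\sum l_i)^2$ and $l_j/\sum l_i$, with sums over the block, as well as $l_j/l_k$ and $\max_{j\leq i<k}l_i/l_{i+1}$. In each case, multiplying an initial segment of the block by a factor greater than one does not decrease the statistic. For $j=1$ and $k=p$, all these tests of sphericity are unbiased and have monotone power. For the likelihood ratio test, these two properties are due to Gleser \cite{gleser} and to Carter and Srivastava \cite{cs}.

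\section{Conclusion}

For real Gaussian data with $p\leq n$, widening any population gap on the logarithmic scale widens all the sample gaps in the stochastic order. This limits how fast the bias can fall along the spectrum, and it makes two monotone constructions of populations converge. As a result, the least possible number of eigenvalues without upward logarithmic bias is of order $\lceil p^{4/3}n^{-1/3}\rceil$. We have not found the best constants in (\ref{count}), nor shown that the exact minimum is attained by placing the exceptional indices at the bottom. Theorem IV is sharp only up to the constant in its slope condition, so an exact description of all bias vectors also remains open.

\end{document}
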